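\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb}

\title{Optimal confidence discs for Cauchy distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\def\E{{\mathbb{E}}}
\def\R{{\mathbb{R}}}
\def\D{{\mathbb{D}}}
\def\T{{\mathbb{T}}}
\def\HH{{\mathbb{H}}}
\def\e{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\AGM}{AGM}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\begin{abstract}
We construct a confidence disc for the complex parameter $\gamma=\mu+i\sigma$ of a Cauchy distribution whose coverage is exact for every sample size $N\ge3$, and we determine its size uniformly in the confidence level. The least sample size allowing a disc of hyperbolic radius $r$ and level $1-\alpha\ge1/2$ is $\log(1/\alpha)/\log\AGM(1,\cosh r)$, up to an absolute additive constant, where $\AGM$ is the arithmetic-geometric mean. Our disc attains this value. Discs around the maximum likelihood estimator do not.
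\end{abstract}
\maketitle

\section{Introduction}
The location $\mu$ and the scale $\sigma$ of a Cauchy distribution form a point $\gamma=\mu+i\sigma$ of the upper half plane, so a disc is a natural confidence region for them. Akaoka, Okamura and Otobe \cite[Theorem 3.5]{AOO} gave such a disc around the complex geometric mean. Its coverage tends to $1-\alpha$ as the sample size $N$ grows, with $\alpha$ and $\gamma$ fixed. Their theorem gives no guarantee for a given $N$, and it does not tell how small a confidence disc can be. This paper treats both questions.

Several related results are known. The same authors studied discs around power means \cite{AOOP}, and proved that the maximum likelihood estimator (MLE) and certain one-step estimators are Bahadur efficient when first $N\to\infty$ and then the radius tends to zero \cite{AOOB}. Exact coverage can be obtained from pivots, by simulation as in Haas, Bain and Antle \cite{HBA}, or by conditioning as in Lawless \cite{La} and McCullagh \cite{Mc92}. McCullagh \cite{Mc96} found the density of the MLE for $N\le4$ and approximated it for larger $N$; see also Vrbik \cite{Vr}. The MLE is the two-dimensional case of Tyler's estimator, for which Lau and Ramachandran \cite{LR} have sample size bounds that are optimal up to constant factors. Ermakov \cite{Er} has general asymptotic lower bounds in the zone of moderate deviations. For a fixed radius and a single location parameter, optimal error rates go back to Huber \cite{Hu} and Sievers \cite{Si}; see also \cite{KK}. We know of no earlier result giving the best Cauchy disc uniformly in the radius and the level.

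We measure discs in the hyperbolic metric, which is a multiple of the Fisher metric of the model. Hyperbolic discs are ordinary discs. Following Pitman's principle \cite{Pi}, we take the disc of radius $r$ which carries the largest integrated likelihood. Its exactness is a standard consequence of invariance, and our contribution is to find its size. We prove (Theorem \ref{thm:main} and Corollary \ref{cor:size}) that it reaches the level $1-\alpha$ with
\[
\frac{\log(1/\alpha)}{\log\AGM(1,\cosh r)}+O(1)
\]
observations, and that the same expression is a lower bound for every choice of centre. The term $O(1)$ is bounded by one constant for all $r>0$ and all $\alpha\le1/2$. The denominator is the Chernoff information of two Cauchy laws at distance $2r$; see Nielsen and Okamura \cite{NO} for such divergences and their relation to elliptic integrals.

For fixed $\alpha$, the area of our disc is minimax up to a factor $1+O(1/N)$ among regions of any shape, while the disc of \cite{AOO} is asymptotically larger by a factor which is at least $\pi^2/8$ and is unbounded in $\mu/\sigma$. For fixed $r$ and $\alpha\to0$, even an exactly calibrated disc around the MLE needs more observations than ours, by a factor greater than one.

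Our centre has to be found numerically, and we do not evaluate the constant in $O(1)$. We therefore also give a disc around the MLE with an elementary radius, valid for all $N\ge7$ and all $\alpha$ (Theorem \ref{thm:mle}).

Section \ref{sec:aux} collects the tools, and Section \ref{sec:main} proves the main theorem. Section \ref{sec:mle} deals with the MLE, and Section \ref{sec:num} gives some numerical values.

\section{Auxiliary results for the Cauchy likelihood}\label{sec:aux}
Let $\HH$ be the upper half plane. Under $P_\gamma$, the observations $X_1,\dots,X_N$ are independent with density $f_\gamma(x)=\sigma/(\pi|x-\gamma|^2)$. The hyperbolic distance is given by $\cosh d(z,\zeta)=1+|z-\zeta|^2/(2\im z\im\zeta)$. If $B(p,R)$ is the closed Euclidean disc with centre $p$ and radius $R$, then
\[
D(z,r):=\{\zeta:d(z,\zeta)\le r\}=B(\re z+i\cosh r\,\im z,\ \sinh r\,\im z).
\]
Area is measured by $m=dx\,dy/(4\pi y^2)$. To a radius $r>0$ we always attach
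\[
c=\cosh r,\quad k=\tanh\frac r2,\quad t=m(D(z,r))=\frac{c-1}2=\frac{k^2}{1-k^2},\quad A=\AGM(1,c).
\]
Since $A=\sqrt c\,\AGM(1,(1+c)/(2\sqrt c))$ and the last factor increases with $c$,
\begin{equation}\label{eq:A}
e^{k^2}\le\sqrt c\le A\le1+t,\qquad \frac{d\log A}{d\log c}\ge\frac12 .
\end{equation}
The letter $C$ denotes absolute constants and $K$ denotes quantities of the form $Cc^C$. They may change from line to line unless they carry a subscript. We have $1/(1-k)\le K$ and, by \eqref{eq:A},
\begin{equation}\label{eq:K}
1+Kk^2\le A^C.
\end{equation}

As in \cite{Mc96}, we use $x\mapsto(x-i)/(x+i)$ to move the parameter to the unit disc $\D$ and the data to the unit circle $\T$, keeping the symbols $d$, $D$ and $m$. Write $\av{\cdot}$ for the uniform average over $\T$. An observation with parameter $z\in\D$ has density $W(y,z)=(1-|z|^2)/|y-z|^2$ with respect to the uniform law. With $v=|z|^2/(1-|z|^2)$ we have $m(dz)=dv\,d(\arg z)/2\pi$.

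Let $N\ge3$, and let $y\in\T^N$ have distinct entries, as samples almost surely do. Put $p_n=p_n(y)=\sum_jy_j^n$ and
\begin{equation}\label{eq:L}
L_y(z)=\prod_{j=1}^NW(y_j,z)=(1-|z|^2)^N\exp\Big(2\re\sum_{n\ge1}\frac{\overline{p_n}z^n}n\Big),\quad Z(y)=\int L_y\,dm.
\end{equation}
Let $G$ be the group of conformal automorphisms of $\D$, and $g_z(\zeta)=(\zeta+z)/(1+\bar z\zeta)$. The group is unimodular. Its Haar measure is $dg=m(dz)\,d\phi/2\pi$ in either of the coordinates $g=e^{i\phi}g_z$ and $g=g_z(e^{i\phi}\,\cdot)$. If $Y$ is uniform on $\T^N$, then $gY$ is a sample with parameter $g0$. Moreover,
\begin{equation}\label{eq:cocycle}
L_{g^{-1}y}(z)=L_y(gz)/L_y(g0),\qquad Z(g^{-1}y)=Z(y)/L_y(g0).
\end{equation}
The concavity in the next lemma is well known; see \cite{Se}.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item Along a geodesic of unit speed, $\ell=\log L_y$ satisfies $|\ell'|\le N$ and $-N\le\ell''<0$.
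\item $L_y(z)/(1-|z|)^{N-2}$ is bounded in $z$, and $Z(y)<\infty$.
\item If $u=g_z^{-1}y$, then $|u_j-y_j|\le2|z|$, $|u_j-y_j+z-\bar zy_j^2|\le2|z|^2$, and
\[
|z|\,(N-|p_2(y)|)\le4\,|p_1(y)-p_1(u)|.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Put $x_j=\re y_j$. For (1) it suffices, by \eqref{eq:cocycle}, to consider the real diameter. There $b_j(s)=-\log W(y_j,\tanh(s/2))=\log(\cosh s-x_j\sinh s)$ satisfies $|b_j'|\le1$ and $b_j''=1-b_j'^2$, which is positive unless $y_j=\pm1$.

A point $z$ can be close to only one $y_j$. So $L_y(z)$ is at most a constant, depending on $y$, times $(1-|z|)^{N-1}\sum_jW(y_j,z)$. This gives (2), because $W(y_j,z)\le2/(1-|z|)$ and $W(y_j,\cdot)$ has mean one on circles about $0$.

For (3), $u_j=y_je^{i\eta}$ with $\eta=2\arg(1-z\bar y_j)$, and $|\sin(\eta/2)|\le|z|$. This gives the first bound, and the second follows from $u_j=y_j-z+\bar zy_ju_j$. For the third, rotate so that $z\ge0$, and put $\tau=2z/(1+z^2)$. Then $x_j-\re u_j=\tau(1-x_j^2)/(1-\tau x_j)\ge z(1-x_j^2)/2$, and $\sum_j(1-x_j^2)\ge(N-|p_2|)/2$.
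\end{proof}

From now on $Y$ is uniform on $\T^N$ under $\E$. An estimator $T$ is \emph{equivariant} if $T(gy)=gT(y)$ for all $g\in G$. The law of its distance from the true parameter then does not depend on that parameter. We define its \emph{residual} $U$ and a measure $\nu$ on $\T^N$ by
\[
U=g_{T(Y)}^{-1}Y,\qquad \nu(F)=\E[F(U)/Z(U)].
\]
The measure $\nu$ is invariant under rotations. We write $\nu(F;E)$ for $\nu(F1_E)$. The next lemma is a form of the classical conditioning on the configuration \cite{Pi,Mc92}.

\begin{lemma}\label{lem:orbit}
For measurable $F\ge0$, the function $F^\sharp(y)=\int_G(F/Z)(g^{-1}y)\,dg$ is $G$-invariant. For every equivariant $T$,
\begin{equation}\label{eq:orbit}
\E F(Y)=\E F^\sharp(Y)=\iint F(g_z^{-1}u)L_u(z)\,m(dz)\,\nu(du).
\end{equation}
\end{lemma}
\begin{proof}
The invariance is clear. By \eqref{eq:cocycle},
\[
\E F^\sharp(Y)=\int_G\E\frac{F(g^{-1}Y)L_Y(g0)}{Z(Y)}\,dg=\int_G\E\frac{F(Y)}{Z(gY)}\,dg,
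\]
and $\int_Gdg/Z(gy)=\int_GL_y(g^{-1}0)\,dg/Z(y)=1$ by unimodularity. For the second equality, use $F^\sharp(Y)=F^\sharp(U)$, the coordinates $g=e^{i\phi}g_z$, and the rotation invariance of $\nu$.
\end{proof}

The following inequality takes the place of a local limit theorem.

\begin{lemma}\label{lem:jensen}
For each $v>0$ there is a symmetric random angle $\eta_v\in(-\pi,\pi)$ with $\E(1-\cos\eta_v)=v/(1+v)$ such that, for every equivariant $T$ and smooth $\psi:\T\to\R$,
\begin{equation}\label{eq:jensen}
\int\!\!\int_0^\infty(1+v)^{-N}\exp\Big(\sum_j\E\psi(u_je^{i\eta_v})\Big)dv\,\nu(du)\le\av{e^\psi}^N.
\end{equation}
In particular, with derivatives taken in the angle,
\begin{equation}\label{eq:mgf}
\nu\big(e^{\sum_j\psi(u_j)}\big)\le N(1+3\|\psi''\|_\infty)\av{e^\psi}^N.
\end{equation}
\end{lemma}
\begin{proof}
Let $z$ be uniform on the circle $|z|^2=v/(1+v)$, and put $\eta_v=2\arg(1-z)$. It is symmetric, and $\E e^{i\eta_v}=\E[(1-z)/(1-\bar z)]=1-|z|^2$. Each $g_z^{-1}u_j$ has the law of $u_je^{i\eta_v}$, and $\E\log L_u(z)=-N\log(1+v)$. Take $F(y)=e^{\sum\psi(y_j)}$ in \eqref{eq:orbit} and apply Jensen's inequality on each circle. This gives \eqref{eq:jensen}.

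Since $\E\eta_v^2/2\le\frac{\pi^2}4\E(1-\cos\eta_v)\le3\log(1+v)$, Taylor's formula gives $\E\psi(u_je^{i\eta_v})\ge\psi(u_j)-3\|\psi''\|_\infty\log(1+v)$. Integrating in $v$ yields \eqref{eq:mgf}.
\end{proof}

For a probability measure $\rho$ on $\T$, write $\hat\rho(n)=\int\omega^n\rho(d\omega)$, and use the same notation for densities. Call $\rho$ \emph{balanced} if $\hat\rho(1)=0$. For such $\rho$ and $x\in\T$, put
\begin{gather*}
\psi_\rho(x)=\int\log W(x,k\omega)\,\rho(d\omega)=\log(1-k^2)+2\re\sum_{n\ge2}\frac{k^n\hat\rho(n)\bar x^n}n,\\
\Psi_\rho(y)=\sum_j\psi_\rho(y_j),\quad J_\rho=\av{e^{\psi_\rho}},\quad q_\rho=e^{\psi_\rho}/J_\rho,\quad \e_\rho=1-|\hat\rho(2)|.
\end{gather*}
Note that $\|\psi_\rho''\|_\infty\le Kk^2$. When $\rho$ has mass $1/2$ at each of $\pm e^{i\phi}$, we use the subscript $\phi$. Gauss's formula gives
\[
J_\phi=\frac1{2\pi}\int_0^{2\pi}\frac{d\theta}{\sqrt{c^2\sin^2\theta+\cos^2\theta}}=\frac1A .
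\]
The density $q_0(x)$ is proportional to $|1-k^2x^2|^{-1}=|\sum_na_nk^{2n}x^{2n}|^2$, where $a_n=4^{-n}\binom{2n}n$. As $1/2\le a_{n+1}/a_n\le1$,
\begin{equation}\label{eq:q}
\hat q_0(n)=0\ \ (n\text{ odd}),\qquad0\le\hat q_0(n)\le k^2\ \ (n\ge2),\qquad\hat q_0(2)\ge k^2/2.
\end{equation}

We now show that antipodal pairs maximise $J_\rho$. The bound on $w$ in the proof is a known argument for starlike functions, based on Jack's lemma \cite{Ja}; see \cite{MM}.

\begin{proposition}\label{prop:pair}
If $\rho$ is balanced, then $AJ_\rho\le1-k^4(1-k^2)^2\e_\rho/32$, and $|\hat q_\rho(n)|\le K\sqrt{\e_\rho}$ for odd $n$.
\end{proposition}
\begin{proof}
Define $w$ on $\D$ by $1-w(\zeta)=\exp(2\int\log(1-\zeta\bar\omega)\,\rho(d\omega))$. Then $w(\zeta)=\overline{\hat\rho(2)}\zeta^2+\cdots$ and $e^{\psi_\rho(x)}=(1-k^2)/|1-w(kx)|$. Also
\[
\re\frac{\zeta w'(\zeta)}{1-w(\zeta)}=2\int\re\frac{\zeta\bar\omega}{1-\zeta\bar\omega}\,\rho(d\omega)>-1.
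\]
Suppose that $|w(\zeta_0)|=1$, with $|\zeta_0|<1$ minimal. The number $\zeta_0w'(\zeta_0)/w(\zeta_0)$ is real, since $\zeta_0$ maximises $|w|$ on its circle, and it is at least $2$ by Schwarz's lemma. As $\re(w/(1-w))=-1/2$ at $\zeta_0$, this contradicts the display. Hence $|w|<1$, and so $|w(\zeta)|\le|\zeta|^2$.

The function $V(\zeta)=|1-\zeta|^{-1}-|\zeta|^2/32$ has Laplacian $|1-\zeta|^{-3}-1/8\ge0$ in $\D$. Composing its least harmonic majorant on $|\zeta|\le k^2$ with $w$ gives Littlewood's inequality $\av{V(w(k\,\cdot))}\le\av{V(k^2\,\cdot)}$. By Parseval's identity, $\av{|w(k\,\cdot)|^2}\le k^4|\hat\rho(2)|^2+k^6(1-|\hat\rho(2)|^2)$. Therefore $J_\rho\le A^{-1}-k^4(1-k^2)^2\e_\rho/32$, which gives the first claim.

For the second, rotate so that $\hat\rho(2)\ge0$. Then $|\hat\rho(n+2)-\hat\rho(n)|\le\int|\omega^2-1|\,d\rho\le\sqrt{2\e_\rho}$, so $|\hat\rho(n)|\le n\sqrt{\e_\rho}$ for odd $n$. Thus $|\psi_\rho(x)-\psi_\rho(-x)|\le K\sqrt{\e_\rho}$. It follows that $|q_\rho(x)-q_\rho(-x)|\le K\sqrt{\e_\rho}\,(q_\rho(x)+q_\rho(-x))$, and we integrate against $x^n$.
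\end{proof}

\begin{lemma}\label{lem:S}
Let $\rho$ be balanced and $S_\rho(y)=\sup_{n\ge1}|p_n(y)-N\hat q_\rho(n)|/(n\sqrt N)$. For a sample of any size from $q_\rho$, the probability of $S_\rho>s$ is at most $Ce^{-s^2/4}$ for $s\ge0$. For every equivariant $T$,
\[
\nu(e^{\Psi_\rho})\le N(1+Kk^2)J_\rho^N,\qquad\nu(e^{\Psi_\rho};S_\rho>s)\le KNJ_\rho^Ne^{-s^2/4}.
\]
\end{lemma}
\begin{proof}
The bound on $\nu(e^{\Psi_\rho})$ is \eqref{eq:mgf}, so we may assume $s\ge1$. Put $\lambda=ns/\sqrt{2N}$ and $h(x)=\re(\iota(x^n-\hat q_\rho(n)))$. If $S_\rho>s$, then $\sum_jh(y_j)>\lambda N$ for some $n$ and some $\iota\in\{\pm1,\pm i\}$, which forces $\lambda\le2$. Hoeffding's lemma gives $\av{q_\rho e^{\lambda h}}\le e^{\lambda^2/2}$, so this event has probability at most $e^{-n^2s^2/4}$ under $q_\rho$. By \eqref{eq:mgf} for $\psi_\rho+\lambda h$, its mass under $e^{\Psi_\rho}\nu$ is at most $KNn^2J_\rho^Ne^{-n^2s^2/4}$. Now sum over $n$ and $\iota$.
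\end{proof}

\section{Error probabilities and the optimal confidence disc}\label{sec:main}
Let $T=T_{N,r}$ be a maximiser of
\[
z\longmapsto\int_{D(z,r)}\prod_{j=1}^Nf_\zeta(X_j)\,m(d\zeta),
\]
or equivalently, in $\D$, of $\int_{D(z,r)}L_y\,dm$. By Lemma \ref{lem:basic}(2) the maximisers form a non-empty compact set. To break ties, move $(y_1,y_2,y_3)$ to $(1,-1,\pm i)$ by the unique element of $G$ which does so, take the lexicographically least maximiser, and move it back. Then $T$ is measurable and equivariant. In this section $U$ and $\nu$ refer to this $T$. Put
\[
\alpha_N(r)=P_\gamma(\gamma\notin D(T,r)),\qquad\beta_N(r)=\inf_{T'}\sup_\gamma P_\gamma(\gamma\notin D(T',r)),
\]
where $T'$ runs over all estimators with values in $\HH$.

Let $R_y(t)=\min_z\int_{D(z,r)^c}L_y\,dm/Z(y)$, which is $G$-invariant in $y$. If $F$ is the indicator of $d(T',0)>r$ for an equivariant $T'$, then $F^\sharp(y)\ge R_y(t)$, with equality for $T$. Hence
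\begin{equation}\label{eq:risk}
\alpha_N(r)=\E R_Y(t),\qquad\alpha_{N+1}(r)\le\alpha_N(r).
\end{equation}
The function $R_y$ is Lipschitz and decreases strictly from $1$ to $0$. So for $0<\alpha<1$ there is a unique $r_{N,\alpha}$ with $\alpha_N(r_{N,\alpha})=\alpha$.

For a residual $u$, put $H(\phi)=\log L_u(ke^{i\phi})$ and $H_\pm(\phi)=(H(\phi)\pm H(\phi+\pi))/2$, so that $H_+(\phi)=\Psi_\phi(u)$. The normal velocity of the circle $g_z(k\T)$ at $z=0$ is proportional to $\re(e^{-i\phi}dz)$. Since $z=0$ is a maximiser for $u$, we get
\begin{equation}\label{eq:foc}
\av{e^Hl}=0\quad\text{for every linear combination $l$ of $\cos\phi$ and $\sin\phi$.}
\end{equation}
Put $\xi=\sum_{n=3,5,\dots}nk^n|p_n(u)|$ and $l_\theta(\phi)=H_-(\theta)\cos(\phi-\theta)+H_-'(\theta)\sin(\phi-\theta)$. By \eqref{eq:L}, $|H_-''+H_-|\le2\xi$. Variation of constants gives $|H_--l_\theta|\le2\xi(1-\cos(\phi-\theta))$ for $|\phi-\theta|\le\pi/2$. Since $H_--l_\theta$ changes sign under a shift by $\pi$,
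\begin{equation}\label{eq:taylor}
|H_-(\phi)-l_\theta(\phi)|\le2\xi\sin^2(\phi-\theta)\quad\text{for all }\phi,\theta.
\end{equation}

\begin{lemma}\label{lem:upper}
For $N>C$ and all $r>0$, we have $\alpha_N(r)\le\frac N{N-C}A^{-(N-C)}$.
\end{lemma}
\begin{proof}
We first show that
\begin{equation}\label{eq:density}
\nu(\av{e^H})\le N(1+Kk^2)A^{-N}.
\end{equation}
Put $b=\sqrt Nk^2$. Choose $\theta=\theta(u)$ with $p_2=|p_2|e^{2i\theta}$, and let $\tilde H=H_--l_\theta$. By \eqref{eq:foc} and $e^{-l}\ge1-l$,
\[
\av{e^H}\le\av{e^{H-l_\theta}}=\av{e^{H_+}\cosh\tilde H}.
\]
As $\hat q_\phi(n)=e^{in\phi}\hat q_0(n)$, \eqref{eq:q} gives, for every $\phi$,
\[
|\sin(\phi-\theta)|\le\frac{|p_2-N\hat q_\phi(2)|}{N\hat q_0(2)}\le\frac{4S_\phi}b,\qquad\xi\le KkbS_\phi.
\]
Insert these in \eqref{eq:taylor}, once using $\sin^2\le|\sin|$. We obtain
\[
|\tilde H(\phi)|\le K_0kS_\phi^2,\qquad|\tilde H(\phi)|\le32\xi S_\phi^2/b^2.
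\]
Fix an absolute $k_0>0$ such that $K_0k\le1/8$ for $k\le k_0$. Let $E$ be the whole space if $k\le k_0$, and $E=\{\xi\le b^2/256\}$ otherwise. On $E$ we have $|\tilde H(\phi)|\le S_\phi^2/8$, hence $\cosh\tilde H(\phi)\le1+Kk^2S_\phi^4e^{S_\phi^2/8}$. Applying Lemma \ref{lem:S} for each $\phi$ gives
\[
\nu(\av{e^H};E)\le N(1+Kk^2)A^{-N}.
\]

It remains to treat $E^c$, where $k>k_0$ and $\xi>N/C$. The probability measure $\rho\propto e^Hd\phi$ is balanced by \eqref{eq:foc}. Its relative entropy is nonnegative, so $\log\av{e^H}\le\int H\,d\rho=\Psi_\rho(u)$. By Carath\'eodory's theorem in $\R^3$, we may replace $\rho$ by a balanced measure with at most four atoms without changing $\Psi_\rho(u)$.

The function $\psi_\rho$ is $K$-Lipschitz, in the supremum norm, in the seven parameters of such a measure. Cut the parameter set into $(KN)^7$ cells on which $\psi_\rho$ varies by at most $1/N$. Pick a balanced measure from each cell that contains one. This gives a non-random family $\mathcal N$ such that $\av{e^H}\le e\sum_{\rho\in\mathcal N}e^{\Psi_\rho}$.

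Let $\rho\in\mathcal N$. By Proposition \ref{prop:pair}, $\xi\le K(N\sqrt{\e_\rho}+\sqrt NS_\rho)$. So either $\e_\rho\ge1/K$, and then $AJ_\rho\le e^{-1/K}$, or $S_\rho>\sqrt N/K$ throughout $E^c$. In both cases Lemma \ref{lem:S} gives $\nu(e^{\Psi_\rho};E^c)\le KNA^{-N}e^{-N/K}$. Thus
\[
\nu(\av{e^H};E^c)\le KN^8e^{-N/K}A^{-N}\le KA^{-N}.
\]
Since $k>k_0$ here, \eqref{eq:density} follows.

Now let the radius vary. The normalised mass outside discs around the fixed point $T_{N,r}(y)$ is a smooth function of their area. It lies above $R_y$ and touches it at $t$. Hence $-R_y'(t)=\av{e^H}/Z(u)$ wherever the derivative exists. By \eqref{eq:density} and \eqref{eq:K}, $\E[-R_Y'(t)]\le NA^{C-N}$ for almost every $t$. By \eqref{eq:A}, $dA/dt\ge A/c\ge1/A$. Therefore \eqref{eq:risk} gives $\alpha_N(r)\le N\int_A^\infty x^{C+1-N}dx$, which is the assertion.
\end{proof}

We prove the lower bound in two steps. The first is effective for small radii. Let $Q$ and $\E_Q$ refer to a sample $Y$ from $q_0$, and write $S=S_0(Y)$.

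\begin{lemma}\label{lem:small}
For $N\ge3$ and $r>0$, we have $\alpha_N(r)\ge(1-Ck^2-C/N)A^{-N}$.
\end{lemma}
\begin{proof}
The function $(1+v)^N\sqrt{L_u(z)L_u(-z)}$ is the modulus of a holomorphic function, so its circular means increase with $v$. Therefore
\[
\int_{|z|>k}L_u\,dm\ge\int_{|z|>k}\sqrt{L_u(z)L_u(-z)}\,dm\ge\av{e^{H_+}}\int_t^\infty\Big(\frac{1+t}{1+v}\Big)^Ndv\ge\frac{\av{e^{H_+}}}N.
\]
Using the rotation invariance of $\nu$ and changing the measure, we get
\[
\alpha_N(r)\ge\frac{\nu(e^{\Psi_0})}N=A^{-N}\,\E_Q\frac{e^\Delta}{NZ(U)},\qquad\Delta=\Psi_0(U)-\Psi_0(Y).
\]
Since $\E_QS^2\le C$, it suffices to show that
\begin{equation}\label{eq:pointwise}
\frac{e^\Delta}{NZ(U)}\ge1-C(1+S)^2(k^2+1/N).
\end{equation}
Put $\delta=(1+S)(k^2+N^{-1/2})$. We may assume that $\delta$ is below any given absolute constant, since otherwise the right side is negative for large $C$. In particular $k$ is small, $N$ is large, and $|p_2(Y)|\le N/2$.

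We first locate $T$. The function $H_-$ has a zero $\theta$. If $|H_-'(\theta)|>2\xi$, then by \eqref{eq:taylor} the product $H_-(\phi)\sin(\phi-\theta)$ has one strict sign almost everywhere. But \eqref{eq:foc} says that $\av{e^{H_+}\sinh(H_-)\sin(\cdot-\theta)}=0$. Hence $|H_-'(\theta)|\le2\xi$, and so $|H_-|\le4\xi$. Taking the first Fourier coefficient gives $k|p_1(U)|\le4\xi$.

By Lemma \ref{lem:basic}(3), $|p_n(U)-p_n(Y)|\le2Nn|T|$. With \eqref{eq:q}, this yields $|p_1(U)|\le Ck^2(\sqrt NS+N|T|)$. The same lemma gives $N|T|/8\le\sqrt NS+|p_1(U)|$. As $k$ is small, we conclude that
\begin{equation}\label{eq:locate}
|T|\le\frac{CS}{\sqrt N},\qquad|p_1(U)|\le Ck^2\sqrt NS,\qquad|p_n(U)|\le Nk^2+Cn\sqrt NS.
\end{equation}

Next, Lemma \ref{lem:basic}(3) gives
\[
p_n(U)-p_n(Y)=n\big(\bar Tp_{n+1}(Y)-Tp_{n-1}(Y)\big)+O(Nn^2|T|^2).
\]
For even $n$ this is $O(n^2S^2)$. Only even $n$ occur in $\Psi_0$, so $|\Delta|\le Ck^2S^2$.

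Finally, write $L_U(z)=e^{-x+h(z)}$ with $x=N\log(1+v)\ge N|z|^2$. By \eqref{eq:L} and \eqref{eq:locate}, $|h|\le C\delta(1+x)$ for $|z|\le1/2$, and we may assume $C\delta\le1/4$. Since $h$ has mean zero on circles,
\[
N\int_{|z|\le1/2}L_U\,dm\le\int_0^\infty e^{-x+x/N}\cosh(C\delta(1+x))\,dx\le1+C\delta^2.
\]
On $|z|=1/2$, which is at distance $\log3$ from $0$, we have $\log L_U\le-N/10$. As $L_U(0)=1$, concavity along geodesics gives $\log L_U(z)\le-Nd(0,z)/11$ for $|z|\ge1/2$. That region contributes at most $Ce^{-N/C}$ to $Z(U)$. Hence $NZ(U)\le1+C\delta^2$, and \eqref{eq:pointwise} follows.
\end{proof}

\begin{lemma}\label{lem:large}
Fix an absolute constant $k_1>0$. For $N\ge3$ and $k\ge k_1$, we have $\alpha_N(r)\ge A^{-N}/K$.
\end{lemma}
\begin{proof}
By \eqref{eq:risk} we may assume that $N$ is even. Put $\ell(s)=\log L_y(\tanh(s/2))$ and $\Lambda=\ell(r)-\ell(-r)$. Note that $\Psi_0=(\ell(r)+\ell(-r))/2$. We claim that
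\begin{equation}\label{eq:ball}
Q(S\le C_0,\ |\Lambda|\le x)\ge x/(K\sqrt N)\qquad(0<x\le\sqrt N).
\end{equation}
Split the sample into halves $Y'$ and $Y''$. With probability at least $1/2$ we have $S_0(Y')\le C$, and then $|\Lambda(Y')|\le K\sqrt N$ by \eqref{eq:L}. Cover this range by at most $K\sqrt N/x$ disjoint intervals of length $x$. The map $y\mapsto-y$ preserves $q_0$ and $S_0$, and reverses the sign of $\Lambda$. So, by the Cauchy--Schwarz inequality, with probability at least $x/(K\sqrt N)$ both halves have $S_0\le C$, and $\Lambda(Y')$ and $-\Lambda(Y'')$ lie in the same interval. This proves \eqref{eq:ball}.

The disc $D(T,r)$ contains both $k$ and $-k$ only if $T=0$, a null event by \eqref{eq:orbit}. Hence
\[
2\alpha_N(r)\ge\E\min\{L_Y(k),L_Y(-k)\}=A^{-N}\E_Qe^{-|\Lambda|/2}\ge A^{-N}/(K\sqrt N).
\]
We may therefore assume that $N$ exceeds any given quantity $K$.

Suppose that $S_0(y)\le C_0$. By \eqref{eq:L}, the difference between $\log L_y(z)$ and $N\av{q_0\log W(\cdot,z)}$ has gradient at most $K_1\sqrt N$ on $D(0,r+2)$. The latter function is invariant under $z\mapsto-z$ and $z\mapsto\bar z$. Differentiating $J_0=1/A$ in $r$ shows that its outward derivative at $\pm k$ is $-N\kappa$, where $\kappa=d\log A/dr$. By \eqref{eq:A}, $\kappa\ge\frac12\tanh r\ge1/C$. Take $K_1\ge1$, and let
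\[
E=\{S_0\le C_0,\ |\Lambda|\le\kappa\sqrt N/K_1\}.
\]
Then $Q(E)\ge1/K$ by \eqref{eq:ball}. For $y\in E$ put $s_0=\Lambda/(2N\kappa)$. Taylor's formula and Lemma \ref{lem:basic}(1) give
\[
|\ell(s_0\pm r)-\Psi_0(y)|\le K_1\sqrt N|s_0|+Ns_0^2\le1.
\]

Describe a point by the position $s$ of its projection on the real diameter and its signed distance $s'$ from that diameter. Then $dm=\cosh s'\,ds\,ds'/4\pi$. Consider the two boxes
\[
r<\pm(s-s_0)\le r+1/N,\qquad|s'|\le1/(K_1\sqrt N).
\]
On them $\log L_y\ge\Psi_0(y)-C$. This follows from Lemma \ref{lem:basic}(1), because the derivative of $\log L_y$ normal to the diameter is at most $K_1\sqrt N$ in modulus. The half-turn about $(s_0,0)$ exchanges the boxes and moves each of their points by more than $2r$. So every disc of radius $r$ misses a part of their union whose area is at least that of one box. With $F=1_Ee^{\Psi_0}$, we obtain
\begin{equation}\label{eq:box}
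F(y)/Z(y)\le KN^{3/2}R_y(t).
\end{equation}

It remains to bound the Haar measure of $\{g:g^{-1}y\in E\}$. If this set is not empty, left invariance lets us assume $y\in E$. Let $g=g_z(e^{i\phi}\,\cdot)$ belong to it. Since $N-|p_2(y)|\ge N(1-k^2)-2C_0\sqrt N\ge N/K$, Lemma \ref{lem:basic}(3) gives $|z|\le K/\sqrt N\le1/2$. It then gives $|p_2(g^{-1}y)-e^{-2i\phi}p_2(y)|\le K\sqrt N$. Both $p_2(g^{-1}y)$ and $p_2(y)$ are within $2C_0\sqrt N$ of $N\hat q_0(2)\ge N/C$, so $|e^{2i\phi}-1|\le K/\sqrt N$. The measure is thus at most $KN^{-3/2}$.

By \eqref{eq:box}, $F^\sharp(y)\le KR_y(t)$. Lemma \ref{lem:orbit} now gives $A^{-N}Q(E)=\E F(Y)\le K\alpha_N(r)$.
\end{proof}

Estimators that are not equivariant can save at most one observation. The proof is the usual method of limiting Bayes risks.

\begin{lemma}\label{lem:minimax}
For $N\ge5$, we have $\beta_N(r)\ge\alpha_{N+1}(r)$.
\end{lemma}
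\begin{proof}
For $0<\e\le1/2$, use the prior probability
\begin{equation}\label{eq:prior}
\e(1-|z|^2)^{1+\e}m(dz).
\end{equation}
Realise the parameter as $z=-Y_{N+1}\sqrt{1-V^{1/\e}}$ and the sample as $g_zY$. Here $Y$, $Y_{N+1}$ and $V$ are independent and uniform on $\T^N$, $\T$ and $(0,1)$. The Bayes risk is the expectation of the least posterior mass outside a disc of radius $r$, and it is at most $\beta_N(r)$. After the isometry $g_z^{-1}$, the posterior density with respect to $m(d\zeta)$ is proportional to
\[
L_Y(\zeta)\Big(\frac{1-|\zeta|^2}{|1+\bar z\zeta|^2}\Big)^{1+\e}.
\]
As $\e\to0$, this tends to $L_Y(\zeta)W(Y_{N+1},\zeta)$. By Lemma \ref{lem:basic}(2), it is dominated by a multiple of the $m$-integrable function $(1-|\zeta|)^{N-7/2}$. So the posterior converges in total variation almost surely. By \eqref{eq:risk}, the Bayes risk tends to $\alpha_{N+1}(r)$.
\end{proof}

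We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $X_1,\dots,X_N$, $N\ge3$, be independent Cauchy random variables with parameter $\gamma\in\HH$. For $0<\alpha<1$, $r=r_{N,\alpha}$ and $T=T_{N,r}$,
\[
P_\gamma\big(\gamma\in B(\re T+i\cosh r\,\im T,\ \sinh r\,\im T)\big)=1-\alpha.
\]
There is an absolute constant $C_*$ such that, for all $N>C_*$ and all $r>0$,
\begin{equation}\label{eq:main}
\frac{1-C_*/N}{\AGM(1,\cosh r)^{N+C_*}}\le\beta_N(r)\le\alpha_N(r)\le\frac{(1-C_*/N)^{-1}}{\AGM(1,\cosh r)^{N-C_*}}.
\end{equation}
In particular, for $N\ge C$ and $0<\alpha\le1/2$, with an absolute implied constant,
\begin{equation}\label{eq:radius}
\AGM(1,\cosh r_{N,\alpha})=\alpha^{-1/(N+O(1))}.
\end{equation}
\end{theorem}
\begin{proof}
The first statement follows from the definition of $r_{N,\alpha}$. The upper bound is Lemma \ref{lem:upper}. For the lower bound, apply Lemma \ref{lem:minimax}. Choose $k_1$ with $Ck_1^2\le1/4$, where $C$ is the constant of Lemma \ref{lem:small}. If $k\le k_1$ and $N\ge2C$, then by \eqref{eq:A},
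\[
1-Ck^2-C/N\ge(1-2C/N)(1-Ck^2)\ge(1-2C/N)A^{-2C},
\]
so that lemma suffices. If $k\ge k_1$, use Lemma \ref{lem:large} and \eqref{eq:K}.

Taking logarithms in \eqref{eq:main} gives $\log(1/\alpha)=(N+O(1))\log A+O(1/N)$. This implies \eqref{eq:radius}, because $\log(1/\alpha)\ge\log2$.
\end{proof}

\begin{corollary}\label{cor:size}
Let $N(r,\alpha)$ be the least sample size for which some estimator $T'$ satisfies $P_\gamma(\gamma\in D(T',r))\ge1-\alpha$ for all $\gamma$. For all $r>0$ and $0<\alpha\le1/2$,
\[
\Big|N(r,\alpha)-\frac{\log(1/\alpha)}{\log\AGM(1,\cosh r)}\Big|\le C.
\]
The same holds if $T'$ is required to be $T_{N,r}$.
\end{corollary}
\begin{proof}
Put $a=\log A$ and $n=\log(1/\alpha)/a$, so that $1/n\le3a/2$. If $N\ge n+4C_*$, then \eqref{eq:main} gives $\log\alpha_N(r)\le2C_*/N-(N-C_*)a\le-na$. This proves the upper bound.

Conversely, let $N=\max\{N(r,\alpha),\lceil6C_*\rceil\}$. Then $\beta_N(r)\le\alpha$, so $na\le(N+C_*)a+2C_*/N$. Since $2C_*/N\le1/3\le na/2$, we get $n\le3N$. Hence $2C_*/N\le9C_*a$, and $n\le N+10C_*$.
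\end{proof}

These statements concern discs with a non-random hyperbolic radius. At a fixed level we can compare with all regions. We use the following theorem of Ramos and Tilli \cite[Theorem 3.1]{RT}. If $f$ is holomorphic on $\D$, $b>0$, and $|f|^2(1-|z|^2)^{b+1}m(dz)$ is a probability measure, then this measure gives each measurable set $\Omega$ mass at most $1-(1+m(\Omega))^{-b}$.

\begin{corollary}\label{cor:area}
Let $N\ge3$, and let $\Omega(X)\subset\HH$ be a jointly measurable confidence region with coverage at least $1-\alpha$ for all $\gamma$. Then
\[
\sup_\gamma\E_\gamma\,m(\Omega(X))\ge\alpha^{-1/N}-1.
\]
For fixed $\alpha\le1/2$, the disc of Theorem \ref{thm:main} has area $(\alpha^{-1/N}-1)(1+O(1/N))$.
\end{corollary}
\begin{proof}
Under the prior \eqref{eq:prior}, the posterior has the above form with $b=N+\e$ and $f\propto\prod_j(1-\bar y_jz)^{-1}$. Taking expectations under the joint law and using convexity,
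\[
\alpha\ge\E(1+m(\Omega))^{-N-\e}\ge(1+\E\,m(\Omega))^{-N-\e}.
\]
Let $\e\to0$. The second claim follows from \eqref{eq:radius} and $\sqrt{1+2t}\le A\le1+t$.
\end{proof}

\begin{remark}\label{rem:gm}
Put $\theta=\arg\gamma$. The squared Euclidean radius of the disc in \cite{AOO} is asymptotically $2\theta(\pi-\theta)|\gamma|^2\log(1/\alpha)/N$. So the ratio of its area to ours tends in probability to $\theta(\pi-\theta)/(2\sin^2\theta)$. This is at least $\pi^2/8$, and it tends to infinity with $|\mu|/\sigma$.
\end{remark}

\section{Confidence discs for the maximum likelihood estimator}\label{sec:mle}
By Lemma \ref{lem:basic}, the MLE $\hat\gamma=\hat\mu+i\hat\sigma$ exists and is unique, as Copas \cite{Co} first showed. It is equivariant, and its residual has $p_1=0$. Put
\[
M_r(\lambda)=\av{W(x,k)e^{-\lambda\re x}},\qquad M(r)=\min_{\lambda\in\R}M_r(\lambda),
\]
where the average is over $x\in\T$. The quantity $-\log M$ is the rate function proposed in \cite[Section 3]{AOOB}.

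\begin{proposition}\label{prop:mle}
For every $r>0$,
\[
\liminf_{N\to\infty}\frac1N\log P_\gamma(\gamma\notin D(\hat\gamma,r))\ge\log M(r)>-\log A.
\]
\end{proposition}
\begin{proof}
We use Cram\'er's change of measure. Let $r'>r$, take the true parameter $k'=\tanh(r'/2)$, and let $\lambda$ attain $M(r')$. The density $q=W(x,k')e^{-\lambda\re x}/M(r')$ has $\hat q(1)=0$ and $|\hat q(2)|<1$. For samples from $q$ we have $p_1/N\to0$, and the MLE tends to $0$ by Lemma \ref{lem:basic}(3). So it eventually leaves $D(k',r)$. The likelihood ratio of the true law to this one is $M(r')^Ne^{\lambda\re p_1}$. Hence the lower limit is at least $\log M(r')$, and we let $r'\downarrow r$.

Pairing $x$ with $-x$ and comparing arithmetic and geometric means gives $M_r(\lambda)\ge J_0=1/A$. The inequality is strict, since $\log(W(x,k)/W(-x,k))$ is not linear in $\re x$.
\end{proof}

Thus, as $\alpha\to0$, a disc of radius $r$ around the MLE needs a fixed proportion more observations than ours. It does, however, admit a simple formula. In the rest of this section $\tau=\tanh r$, so that $W(x,k)=1/(c(1-\tau\re x))$.

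\begin{lemma}\label{lem:bessel}
$M(r)\le c^{-1/2}$.
\end{lemma}
\begin{proof}
Let $I(s)=\av{e^{-s\re x}}$ be the modified Bessel function of order zero. Choose $\lambda>0$ with $I(\lambda)^2=c$, and put $a=\log I(\lambda)$, so that $\tau^2=1-e^{-4a}$.

The function $\varphi=I'/I$ solves $\varphi'=1-\varphi/s-\varphi^2$. With $w=\sqrt{4+s^2}$, the function $s/w$ is a supersolution, with excess $(w-2)^2/w^3$. Both vanish at $0$, which gives the known bound $\varphi\le s/w$. Integrating, we get $\lambda^2\ge a^2+4a$. From $\tanh a\le a$ we get $(1+a)^2e^{-4a}\ge1-2a$, that is, $a^2+4a\ge\tau^2(1+a)^2$. So $\lambda/\tau\ge1+a$. By the convexity of $\log I$, it follows that $e^{s/\tau}\ge e^{s/\lambda}I(s)$ on $[0,\lambda]$.

Put $h=cM_r-I$. From $c(M_r+\tau M_r')=I$ we get $(e^{s/\tau}h)'=-e^{s/\tau}I'$. Also $h(0)=c-1=\int_0^\lambda2II'\,ds$. Therefore
\[
e^{\lambda/\tau}h(\lambda)=\int_0^\lambda(2I-e^{s/\tau})I'\,ds\le\int_0^\lambda s(2-e^{s/\lambda})\,\frac{II'}s\,ds.
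\]
The function $s(2-e^{s/\lambda})$ has integral zero and changes sign once, from positive to negative. The function $II'/s$ is increasing. Hence $h(\lambda)\le0$, which says $M_r(\lambda)\le c^{-1/2}$.
\end{proof}

\begin{theorem}\label{thm:mle}
Let $N\ge7$, $0<\alpha<1$ and $c=\big(\frac{N-1}{(N-6)\alpha}\big)^{2/(N-6)}$. For every $\gamma$,
\[
P_\gamma\Big(\gamma\in B\big(\hat\mu+ic\hat\sigma,\ \hat\sigma\sqrt{c^2-1}\big)\Big)\ge1-\alpha.
\]
\end{theorem}
\begin{proof}
First let $c=\cosh r$ be arbitrary. For angles $\theta$ and $\eta$, put $x=\cos\theta$, $s=1-\cos\eta$ and $h=\tau(x+\tau)/(1-\tau^2)>-1/2$. We claim that
\begin{equation}\label{eq:trig}
(1-\tau\cos(\theta+\eta))(1-\tau\cos(\theta-\eta))\le(1-\tau x)^2(1+sh)^2.
\end{equation}
The left side is $(1-\tau x)^2+2\tau s(x-\tau)+\tau^2s^2$. So the right side minus the left is $s$ times an affine function of $s\in[0,2]$. At $s=0$ this function equals $2\tau^2c^2(1-x^2)(2-\tau^2-\tau x)\ge0$. At $s=2$ it is nonnegative, since $(1-\tau x)(1+2h)-(1+\tau x)=2\tau^2c^2(1-x^2)$. This proves \eqref{eq:trig}.

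Let $\nu$ belong to the MLE, and let $u$ be a residual. Since $p_1(u)=0$, the values of $h$ at $x=\re u_j$ have mean $c^2-1$. The symmetry of $\eta_v$, \eqref{eq:trig} and the concavity of the logarithm give
\[
\sum_j\E\log W(u_je^{i\eta_v},k)\ge\log L_u(k)-N\log\frac{1+c^2v}{1+v}.
\]
Apply \eqref{eq:jensen} to $\psi(x)=\log W(x,k)-\lambda\re x$. The linear term contributes nothing on the left, and $\int_0^\infty(1+c^2v)^{-N}dv=1/((N-1)c^2)$. With Lemma \ref{lem:bessel}, we obtain
\[
\nu(L_u(k))\le(N-1)c^2M(r)^N\le(N-1)c^{2-N/2}.
\]
By \eqref{eq:orbit} and rotation invariance, the left side is the density at $t$ of $(\cosh d(\hat\gamma,\gamma)-1)/2$. Integrating gives
\[
P_\gamma(d(\hat\gamma,\gamma)>r)\le\frac{N-1}{N-6}\,c^{-(N-6)/2},
\]
which equals $\alpha$ for the stated $c$.
\end{proof}

\section{Numerical examples}\label{sec:num}
Table \ref{tab} evaluates our explicit formulas at $\alpha=0.05$. It shows the area of the disc of Theorem \ref{thm:mle}, the lower bound of Corollary \ref{cor:area}, and the Euclidean radius of that disc divided by $\hat\sigma$. The last two columns give the asymptotic radius of the disc of \cite{AOO}, as in Remark \ref{rem:gm}.

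\begin{table}[htbp]
\[
\begin{array}{r|cc|c|cc}
N&\text{area}&\text{lower bound}&\text{radius}/\hat\sigma&\gamma=i&\gamma=5+i\\\hline
30&0.152&0.105&0.837&0.702&1.737\\
100&0.0335&0.0304&0.372&0.384&0.951\\
1000&0.00303&0.00300&0.110&0.122&0.301
\end{array}
\]
\caption{Explicit discs at $\alpha=0.05$}\label{tab}
\end{table}

The disc of \cite{AOO} is the smaller one only for $N=30$ and $\gamma=i$. In that case the simulation in \cite[Section 4.3]{AOO} found a coverage of $92.5\%$, whereas Theorem \ref{thm:mle} guarantees $95\%$.

\end{document}
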